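# Fourth-root approximations for multistage robust nonlinear optimization

Claude

*Autonomous unpublished manuscript*

Linear decision rules are the usual way to approximate adjustable robust optimization models, but in dimension $n$ they can lose a factor of order $\sqrt n$. The scenarios at which such a rule is binding are commonly used to estimate this loss afterwards. In this paper we use them to construct a better rule.

For two classes of multistage models with fixed recourse and continuous decisions, we obtain explicit nonanticipative rules that lose a factor $n^{1/4}$, up to logarithms of the model size and the number of stages. In the first class, the uncertainty set is an $n$-dimensional ellipsoid and the constraints are built from convex sets of bounded dimension, as linear, conic quadratic and exponential constraints are. The loss is measured by enlarging the ellipsoid. In the second class, the uncertainty set is a polytope, the adjustable variables are unconstrained, and the recourse cost is the Euclidean norm of an $n$-vector. The loss is measured in this cost. Under right-hand-side uncertainty, the rules come from polynomially many convex programs of polynomial size. Uncertain coefficients of the here-and-now decision are handled by the ellipsoid method, under its usual regularity assumptions. If the planted clique conjecture holds, the exponent $1/4$ is optimal for both classes.

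*Key words:* Adjustable robust optimization, multistage models, nonlinear inequalities, decision rules, approximation guarantees.

## 1. Introduction

In adjustable robust optimization, part of the decision is postponed until some of the uncertain parameters have been observed. Optimizing over all decision rules is intractable, and since Ben-Tal et al. (2004) the standard remedy has been to admit only linear ones. For two-stage linear models, these are exact for every right-hand side only if the uncertainty set or the dual recourse set is essentially a simplex (Leclère, 2026).

A priori bounds on the loss are mostly known for covering models. Bertsimas and Goyal (2012) prove a tight square-root bound. El Housni and Goyal (2021) and El Housni et al. (2021) prove polylogarithmic bounds for nonnegative recourse matrices and packing uncertainty sets. Ben-Tal et al. (2020) replace the uncertainty set by a dominating simplex. Thomä et al. (2022) extend this to many stages, and obtain a square-root bound in general and a fourth-root bound for the nonnegative part of a ball. Domination requires that a larger parameter always makes the problem harder. It does not apply when a parameter enters an equation or a two-sided constraint. Semidefinite approximations need no such sign conditions (Xu and Burer, 2018; Xu and Hanasusanto, 2018), but these papers give no approximation factor.

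Less is known for nonlinear models. Boni and Ben-Tal (2008) apply linear decision rules to conic quadratic constraints with ellipsoidal uncertainty. De Ruiter et al. (2023) treat two-stage convex models with polyhedral uncertainty by dualizing twice and using linear decision rules in the dualized model. They then follow Hadjiyiannis et al. (2011) in collecting the binding scenarios, convert these into primal scenarios, and solve a sampled model to get a lower bound. They prove no guarantee for either bound, and they single out ellipsoidal uncertainty as an obstacle. In their network example with ten locations, the linear rule costs 1029 on average, the optimum is 937, and the lower bound is 935.

These numbers suggest that the binding scenarios carry information that the linear rule fails to use. We turn this information into a feasible decision rule. With a single observation stage, a short projection argument does so, but it needs the whole scenario at once. Our subject is the multistage case, where the rule has to be built while the scenario unfolds. To our knowledge, no tractable method with an exponent below $1/2$ was known for either of the multistage classes studied here. Our contributions are:

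1. For ellipsoidal uncertainty, fixed recourse and convex constraints of bounded dimension, we find a robustly feasible solution that is as good as the optimum for an ellipsoid $\tilde O(n^{1/4})$ times larger (Theorem 2). Under right-hand-side uncertainty it is the average of two solutions: a linear decision rule for a shrunken ellipsoid, and the solution of a small tree of enlarged binding scenarios. The main tool is a nonanticipative way of splitting a scenario between the two (Theorem 1).

2. For polytopic uncertainty, unconstrained adjustable variables and a Euclidean recourse cost, we give a folding horizon rule whose worst-case recourse cost is within $\tilde O(n^{1/4})$ of that of the best nonanticipative rule (Theorem 3). The rule plans for a maximum entropy scenario, with weights supplied by the dual approach.

3. We show that the exponent $1/4$ cannot be lowered in polynomial time for either class, if the planted clique conjecture holds (Theorem 4).

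Several ingredients are borrowed. The proof of Lemma 1 adapts the level-one inequality of Fourier analysis (O'Donnell, 2014). Exponential weights at several scales are familiar in online learning (Gaillard and Gerchinovitz, 2015), and our dyadic maximal estimate is the Rademacher–Menshov argument. Lower bounds from linear rules in a dual problem appear in Kuhn et al. (2011). Testing a few directions taken from the data improves approximation factors for sparse principal components (Chan et al., 2016). Our hardness proof is in the spirit of Wang et al. (2016).

We treat ellipsoidal uncertainty in §2 and polyhedral uncertainty in §3. In §4 we give examples and the hardness result, and §5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\tilde O$ hides powers of logarithms of the model size and the number of stages $T$. The parameter $\zeta=(\zeta_1,\dots,\zeta_T)$ and the adjustable variable $y=(y_1,\dots,y_T)$ consist of one block per stage. Two scenarios *agree through* $t$ if their blocks up to stage $t$ coincide. A rule $y(\cdot)$ is *nonanticipative* if $y_t$ takes equal values at scenarios that agree through $t$.

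Let $L=\lceil\log_2(T+1)\rceil+1$ and $\mathcal T=\{0,\dots,2^{L-1}-1\}$. Stage 0 and the stages after $T$ have empty blocks. The letter $I$ always denotes a dyadic interval $\{h2^\ell,\dots,(h+1)2^\ell-1\}\subseteq\mathcal T$. There are fewer than $4(T+1)$ of them, of $L$ different lengths. For $I\ne\mathcal T$, the parent $\hat I$ is the dyadic interval of twice the length that contains $I$.

The bound $\ln r\le r-1$, applied to $r=\sqrt{s'/s}$, gives
$$s\ln(s/s')\ge(\sqrt s-\sqrt{s'})^2+s-s'.\tag{1}$$

We measure effort by the number and size of the convex programs solved, and do not track rounding errors.

## 2. Ellipsoidal uncertainty and convex constraints

### 2.1. Framework

Consider the constraints
$$z_i(x,\zeta,y):=A_i(\zeta)x+B_iy-b_i(\zeta)\in\mathcal K_i,\qquad i=1,\dots,m,$$
where $\zeta\in\mathbb R^n$, $y\in\mathbb R^{n_y}$ with $n,n_y\ge1$, and $A_i$ and $b_i$ are affine in $\zeta$. The here-and-now decision $x$ belongs to a convex set $\mathcal X\subseteq\mathbb R^{n_x}$. Let $\mathcal F(r)$ be the convex set of all $x\in\mathcal X$ for which some nonanticipative rule satisfies the constraints whenever $\|\zeta\|\le r$. For a convex objective $f$, put
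$$\mathrm{OPT}(r)=\inf\{f(x)\mid x\in\mathcal F(r)\}.\tag{2}$$
Recourse costs are included through an epigraph variable in $x$.

The model to be solved has $r=1$. Any full-dimensional ellipsoid reduces to the unit ball by a shift and a lower triangular change of coordinates, which preserves nonanticipativity. We look for $x\in\mathcal F(1)$ with $f(x)\le\mathrm{OPT}(\rho)$ and $\rho$ small. This is the tightness factor used for safe approximations by Ben-Tal et al. (2009).

**Assumption 1 (Bounded dimension).** *Each $\mathcal K_i$ is a nonempty closed convex subset of $\mathbb R^{k_i}$ with $k_i\le k$.*

Linear equations and inequalities have $k=1$. Auxiliary adjustable variables in the last stage do not change $\mathcal F(r)$. With their help, sums of univariate convex functions need $k=2$, and conic quadratic constraints of any dimension need $k=3$. Exponential and power cones also have $k=3$. No signs are imposed on the data.

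**Definition 1 (Right-hand-side uncertainty).** A model has right-hand-side uncertainty if the matrices that multiply $x$ do not depend on $\zeta$.

### 2.2. Linear decision rules on a small ball

By Ben-Tal and Nemirovski (2001), there is an explicit polyhedron $\{(\zeta,\eta)\mid s_j(\zeta,\eta)\ge0\ \ \forall j\}$, with $O(n)$ variables and $O(n)$ affine functions $s_j$, whose projection on $\zeta$ lies between the balls of radii 1 and 2. We include the constant 1 among the $s_j$. Let $\hat{\mathcal K}_i$ be the closed cone generated by $\mathcal K_i\times\{1\}$. For a radius $a>0$, consider
$$\begin{aligned}\inf_{x\in\mathcal X,\,y^0,\,Y,\,w}\quad&f(x)\\ \text{s.t.}\quad&\big(z_i(x,a\zeta,y^0+aY\zeta),\,1\big)=\sum_js_j(\zeta,\eta)\,w_{ij}&&\forall i,\ \forall(\zeta,\eta)\\&w_{ij}\in\hat{\mathcal K}_i&&\forall i,j,\end{aligned}\tag{3}$$
where $Y$ is block lower triangular. Matching coefficients turns the identities into finitely many linear equations. As in the dual approach of de Ruiter et al. (2023), the nonlinearity enters only through perspectives of the original constraints.

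**Lemma 1.** *Let Assumption 1 hold and put $\alpha=\sqrt{8n\ln(n+n_y+1)}$.*

*(i) For every feasible solution of (3), the rule $y^0+Y\zeta$ satisfies all constraints when $\|\zeta\|\le a$.*

*(ii) Every $x\in\mathcal F(2k\alpha a)$ extends to a feasible solution of (3).*

*Proof.* See Appendix A. □

Given a feasible solution of (3), write $z_i(x,\zeta,y^0+Y\zeta)=z_i^0+Z_i\zeta$. Choose an orthonormal basis of the row space of each $Z_i$, and let $\mathcal V$ consist of all these vectors and their negatives. Then $|\mathcal V|\le2km$. We call $\mathcal V$ the set of *binding directions*, since for a linear inequality it contains the direction of the worst-case scenario.

The linear rule is feasible on a polyhedron described by these directions:
$$v^\top\zeta\le a/\sqrt k\quad\forall v\in\mathcal V\qquad\Longrightarrow\qquad z_i^0+Z_i\zeta\in\mathcal K_i\quad\forall i.\tag{4}$$
Indeed, the projection of such a $\zeta$ on the row space of $Z_i$ has norm at most $a$ and has the same image under $Z_i$.

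### 2.3. Splitting a scenario without anticipation

We want to write each $\zeta$ in the unit ball as a short combination of binding directions plus a remainder $q$ that satisfies the premise of (4). If all of $\zeta$ is known, we can project it on $\gamma^{-1}\mathrm{conv}(\mathcal V)$ for some $\gamma>0$. The remainder then satisfies $v^\top q\le\gamma(\zeta-q)^\top q\le\gamma/4$ for all $v\in\mathcal V$.

The next theorem achieves nearly the same without knowledge of the future. We write $v_I$ for the vector $v$ with all blocks outside $I$ set to zero.

**Theorem 1.** *Let $\mathcal V$ be a set of at most $N$ unit vectors, $N\geq1$, and let $\gamma>0$. Every $\zeta$ with $\|\zeta\|\le1$ can be written as*
$$\zeta=q+\sum_{v\in\mathcal V}\sum_I\pi_{v,I}\,v_I$$
*such that*
$$\sum_{v,I}|\pi_{v,I}|\,\|v_I\|\le\frac1\gamma,\qquad v^\top q\le\gamma L\ln(2eNL)\quad\forall v\in\mathcal V.\tag{5}$$
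*The block $q_t$ and the coefficients $\pi_{v,I}$ with $\min I=t$ depend only on $\zeta_1,\dots,\zeta_t$. They are computed by minimizing one smooth strongly convex function at stage $t$.*

*Proof.* We attach a multiplier $\mu_{v,I}>0$ to every pair $(v,I)$, and fix it at stage $\min I$. Let $\mu^-_{v,I}$ be the multiplier of $v$ on the interval of the same length that immediately precedes $I$. If $\min I=0$, let $\mu^-_{v,I}=\mu_0:=1/(4\gamma NL)$.

*Construction.* At stage $t$, let $\mathcal I_t$ be the set of intervals that start at $t$. It contains $\{t\}$. For a vector $\xi$ of the dimension of $\zeta_t$, define $\mu_v(\xi)>0$ by
$$v_t^\top\xi=\gamma\sum_{I\in\mathcal I_t}\left(\ln\frac{\mu_v(\xi)}{\mu^-_{v,I}}+\|v_I\|^2\right).\tag{6}$$
Thus $\mu_v(\xi)$ is a known positive multiple of $\exp(v_t^\top\xi/(\gamma|\mathcal I_t|))$. Let $q_t$ be the minimizer of
$$\tfrac12\|\xi-\zeta_t\|^2+\gamma|\mathcal I_t|\sum_v\mu_v(\xi),$$
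and set $\mu_{v,I}=\mu_v(q_t)$ for all $I\in\mathcal I_t$. The optimality condition reads
$$\zeta_t-q_t=\sum_v\mu_{v,\{t\}}\,v_t.\tag{7}$$
Put $\pi_{v,\mathcal T}=\mu_{v,\mathcal T}$, and $\pi_{v,I}=\mu_{v,I}-\mu_{v,\hat I}$ for $I\neq\mathcal T$. This number is known at stage $\min I$. Since $\sum_{I\ni t}\pi_{v,I}=\mu_{v,\{t\}}$, equation (7) gives the decomposition of $\zeta$.

*An energy bound.* Multiply (6) at $\xi=q_t$ by $\mu_v(q_t)$, and sum over $v$ and $t$. By (7),
$$\gamma\sum_{v,I}\mu_{v,I}\left(\ln\frac{\mu_{v,I}}{\mu^-_{v,I}}+\|v_I\|^2\right)=(\zeta-q)^\top q\le\frac{\|\zeta\|^2}{4}\le\frac14.$$
Let $\delta_{v,I}=\big|\sqrt{\mu_{v,I}}-\sqrt{\mu^-_{v,I}}\big|$ and apply (1). The differences $\mu_{v,I}-\mu^-_{v,I}$ telescope along the intervals of each length. If $\mathcal E$ denotes the set of the $L$ intervals that contain $\max\mathcal T$, we get
$$\sum_{v,I}\big(\delta_{v,I}^2+\mu_{v,I}\|v_I\|^2\big)+\sum_v\sum_{I\in\mathcal E}\mu_{v,I}\le\frac1{4\gamma}+NL\mu_0=\frac1{2\gamma}.\tag{8}$$

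*The remainder.* Fix $v$ and sum (6) at $\xi=q_t$ over $t$. For each length, the logarithms telescope and the terms $\|v_I\|^2$ add up to 1. Hence
$$v^\top q=\gamma\sum_{I\in\mathcal E}\left(\ln\frac{\mu_{v,I}}{\mu_0}+1\right).$$
By (8), $\mu_{v,I}/\mu_0\le2NL$ for $I\in\mathcal E$. This proves the second inequality in (5).

*The coefficients.* If $I$ is the left half of its parent, both start at the same stage and $\pi_{v,I}=0$. If $I$ is the right half, then $\mu_{v,\hat I}=\mu^-_{v,I}$. Since $\|v_I\|\le1$,
$$|\pi_{v,I}|\,\|v_I\|\le\delta_{v,I}\big(\delta_{v,I}+2\sqrt{\mu_{v,I}}\big)\|v_I\|\le2\delta_{v,I}^2+\mu_{v,I}\|v_I\|^2.$$
The final bound also holds for $I=\mathcal T$, because $\|v_{\mathcal T}\|=1$. Summing and using (8) proves the first inequality in (5). □

### 2.4. Averaging the two solutions

Set
$$\Lambda=L\ln(4ekmL),\qquad\rho=\sqrt{8k^{3/2}\alpha\Lambda},\qquad a=\frac{\rho}{2k\alpha}.$$
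For fixed $k$,
$$\rho=O\Big(\big(n\ln(n+n_y)\big)^{1/4}\sqrt{L\ln(mL)}\Big).$$

The second program is a sampled model. Its scenarios are the nominal one and the enlarged pieces $\rho v_I/\|v_I\|$, for all $v\in\mathcal V$ and $I$ with $v_I\ne0$:
$$\begin{aligned}\inf_{x\in\mathcal X,\,\bar y,\,y^{v,I}}\quad&f(x)\\\text{s.t.}\quad&z_i(x,0,\bar y)\in\mathcal K_i&&\forall i\\&z_i\big(x,\rho v_I/\|v_I\|,\,y^{v,I}\big)\in\mathcal K_i&&\forall i,v,I\\&y_t^{v,I}=\bar y_t&&\forall v,I,\ t<\min I.\end{aligned}\tag{9}$$
This tree has at most $8km(T+1)+1$ scenarios.

**Theorem 2.** *Let Assumption 1 hold, and let $\rho$ and $a$ be as above.*

*(i) Take a feasible solution of (3) with here-and-now decision $x^1$ and binding directions $\mathcal V$, and a feasible solution of (9) with here-and-now decision $x^2$. If the model has right-hand-side uncertainty, or if $x^1=x^2$, then $\bar x=(x^1+x^2)/2$ belongs to $\mathcal F(1)$. A feasible nonanticipative rule for $\bar x$ is evaluated by one convex minimization per stage.*

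*(ii) Every $x\in\mathcal F(\rho)$ extends to feasible solutions of (3) and of (9), whatever $\mathcal V$ is.*

*In particular, under right-hand-side uncertainty, $\varepsilon$-optimal solutions of (3) and (9) give $\bar x\in\mathcal F(1)$ with $f(\bar x)\le\mathrm{OPT}(\rho)+\varepsilon$.*

*Proof.* (i) Let $\|\zeta\|\le1$, and apply Theorem 1 with $N=2km$ and $\gamma=2/\rho$. For all $v\in\mathcal V$,
$$v^\top(2q)\le4\Lambda/\rho=a/\sqrt k.$$
By (4), the triple $(x^1,2q,y^{(1)})$ with $y^{(1)}=y^0+2Yq$ satisfies all constraints.

Since $\mathcal V=-\mathcal V$, we can define
$$\omega_{v,I}=\frac{2\|v_I\|}{\rho}\big(\max\{\pi_{v,I},0\}+\max\{-\pi_{-v,I},0\}\big).$$
These weights are nonnegative, and by (5) they sum to at most 1. Moreover,
$$\sum_{v,I:\,v_I\ne0}\omega_{v,I}\,\frac{\rho v_I}{\|v_I\|}=2(\zeta-q).$$
Put $y^{(2)}=\bar y+\sum_{v,I}\omega_{v,I}(y^{v,I}-\bar y)$. The triple $(x^2,2(\zeta-q),y^{(2)})$ is a convex combination of the triples in (9), which share $x^2$. Hence it satisfies all constraints.

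The midpoint of the two triples is $(\bar x,\zeta,y(\zeta))$, where
$$y(\zeta)=\tfrac12\big(y^{(1)}+y^{(2)}\big).$$
Under either hypothesis, each $z_i$ is affine along the segment between the triples. So the midpoint satisfies all constraints.

The block $y_t^{(1)}$ involves only $q_1,\dots,q_t$. By the last line of (9), the block $y_t^{(2)}$ involves only weights with $\min I\le t$. Hence $y(\cdot)$ is nonanticipative.

(ii) For (3) this is Lemma 1(ii). For (9), evaluate a nonanticipative rule for radius $\rho$ at the listed scenarios. The last line of (9) holds because $v_I$ agrees with 0 before stage $\min I$.

By (ii), both programs have value at most $\mathrm{OPT}(\rho)$. The last claim now follows from the convexity of $f$. □

### 2.5. Extension to other models

If the coefficients of $x$ are uncertain, we use Theorem 2 with $x^1=x^2$ as a test. Fix $x$, look for a feasible solution of (3), and then for one of (9). If both exist, $x$ is *accepted* and belongs to $\mathcal F(1)$. Otherwise $x$ lies outside the projection of the feasible set of one of the programs. This projection is convex and contains $\mathcal F(\rho)$. We assume that the solver then returns a hyperplane through $x$ with the projection on one side.

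**Proposition 1.** *Let Assumption 1 hold. Suppose that $\mathcal X$ has a separation oracle and lies in a known ball of radius $R_0$, and that $\mathcal F(\rho)$ contains a ball of radius $r_0$. Suppose also that $f$ has a subgradient oracle and varies by at most 1 on $\mathcal X$. For $\varepsilon\in(0,1)$, an $x\in\mathcal F(1)$ with $f(x)\le\mathrm{OPT}(\rho)+\varepsilon$ is found with $O\big(n_x^2\ln(2R_0/(\varepsilon r_0))\big)$ tests.*

*Proof.* Run the ellipsoid method. At an accepted center, cut with a subgradient of $f$. At any other center, cut with the separating hyperplane.

Choose $x^*\in\mathcal F(\rho)$ with $f(x^*)\le\mathrm{OPT}(\rho)+\varepsilon/2$. The set $(1-\varepsilon/2)x^*+(\varepsilon/2)\mathcal F(\rho)$ contains a ball of radius $\varepsilon r_0/2$, and $f\le\mathrm{OPT}(\rho)+\varepsilon$ on it. Within the stated number of steps, the ellipsoid has smaller volume than this ball, so a point of the set has been cut off. Only an objective cut can do that. The accepted center at which this cut was made has no larger objective value. □

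The ball may also be replaced by other sets. Let $\mathcal U$ be a convex subset of the unit ball that contains $\{\pm n^{-1/2}\}^n$ and the ball of radius $1/\kappa$. Suppose that $x$ has a feasible nonanticipative rule on $\rho\sqrt\kappa\,\mathcal U$. The proof of Lemma 1(ii) uses only the vertices of a cube, so $x$ is feasible for (3) with radius $a\sqrt\kappa$. It is also feasible for (9) with radius $\rho/\sqrt\kappa$. The proof of Theorem 2(i) uses only the product of these radii, which is unchanged.

The factor for $\mathcal U$ is therefore $\rho\sqrt\kappa$. For fixed $k$, this is $\tilde O(n^{(1-1/p)/2})$ for a $p$-norm ball with $p\ge2$. It is $\tilde O((nT)^{1/4})$ for a product of $T$ balls of equal dimension and radius.

### 2.6. Challenges with further generalizations

Some restriction like Assumption 1 is necessary. A single constraint $\zeta\in x\mathcal K$, with $x$ scalar, encodes the inradius of a symmetric convex body $\mathcal K\subset\mathbb R^n$. If $\mathcal K$ is given by an oracle, no polynomial-time algorithm approximates this within $o(\sqrt{n/\ln n})$ (Brieden et al., 1998).

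Semidefinite constraints of growing order do not satisfy Assumption 1 with fixed $k$. For a box we have $\kappa=\sqrt n$, and §2.5 gives only the exponent $1/2$. Finally, the proof takes convex combinations of solutions, so it needs fixed recourse and continuous decisions.

## 3. Polyhedral uncertainty and Euclidean costs

### 3.1. Framework

For two-stage models, consecutive dualization turns a Euclidean cost on a polytope into a linear model with ellipsoidal uncertainty. That dualization relies on $y$ being chosen after all of $\zeta$ is known. We therefore give a separate argument for many stages.

Let $\mathcal U=\{\zeta\mid D\zeta\le d\}$ be bounded, with $p$ inequalities and a strictly feasible point. The inequalities may couple all stages. Let $D_j$ be the $j$-th row of $D$, and let $s_j(\zeta)=d_j-D_j\zeta$. We consider
$$\inf_{x\in\mathcal X}f(x)+Q(x),\qquad Q(x)=\inf_{y(\cdot)}\ \sup_{\zeta\in\mathcal U}\|A(\zeta)x+By(\zeta)-b(\zeta)\|,\tag{10}$$
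where $y(\cdot)$ ranges over all nonanticipative rules, $A$ and $b$ are affine, and $f$ and $\mathcal X$ are convex. In this section, $n$ is the number of rows of $B$. Minimax control of a linear system with quadratic costs and no inequality constraints has this form, once the states are eliminated and the square root of the cost is taken.

Fix $x$, and write $A(\zeta)x-b(\zeta)=h+H\zeta$ and $Q=Q(x)$. For $t\ge1$, let $\mathcal R_t$ be the span of the columns of $B$ that belong to stage $t$ or later, and let $\mathcal R_0=\mathbb R^n$. Let $P_t$ be the orthogonal projector on $\mathcal R_t\cap\mathcal R_{t+1}^\perp$, and put $P_I=\sum_{t\in I}P_t$. The ranges of the $P_t$ decompose $\mathbb R^n$ orthogonally.

The vector $P_tBy$ depends only on $y_1,\dots,y_t$, and $P_0B=0$. For $1\le t\le T$, the choice of $y_t$ can give $P_tBy$ any value in the range of $P_t$. In particular, the residual $r(\zeta)=h+H\zeta+By(\zeta)$ of any nonanticipative rule satisfies
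$$P_t\big(r(\zeta)-r(\zeta')\big)=P_tH(\zeta-\zeta')\quad\text{if $\zeta$ and $\zeta'$ agree through $t$.}\tag{11}$$

### 3.2. Bounds on the optimal value

Let $J_\tau$ be the matrix that selects the block $\zeta_\tau$. Consider the conic quadratic program
$$\begin{aligned}W=\min_{c,u}\quad&d^\top c\\\text{s.t.}\quad&D^\top c=0,\qquad\|u_j\|\le c_j\quad j=1,\dots,p\\&P_t\Big(H+\sum_ju_jD_j\Big)J_\tau^\top=0\qquad\forall\tau>t.\end{aligned}\tag{12}$$
It writes the part of $H\zeta$ that a linear rule does not cancel as a combination of the slacks of $\mathcal U$. This is a multistage form of the certificate that the dual approach produces, and the directions of the $u_j$ are its binding dual scenarios.

Since $\mathcal U$ is bounded, $D$ has full column rank and some $c>0$ satisfies $D^\top c=0$. So (12) is strictly feasible. For feasible $c$ and any $\zeta$ we have $d^\top c=\sum_jc_js_j(\zeta)$. Taking $\zeta$ strictly feasible shows that $W\ge0$ and that the minimum is attained. Fix an optimal solution $(c,u)$.

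From each dual scenario we derive pairs of primal scenarios. For all $j$ and $I$ with $P_Iu_j\ne0$, solve the linear program
$$\beta_{j,I}=\max\left\{\frac{(P_Iu_j)^\top H(\zeta-\zeta')}{2\|P_Iu_j\|}\ \middle|\ \zeta,\zeta'\in\mathcal U\text{ agree through }\max I\right\}.\tag{13}$$
Let $\beta$ be the largest of these values, or 0 if there are none.

**Lemma 2.** *With $\lambda=\ln(4p)$, we have $\beta\le Q$ and $W\le2\sqrt{n\lambda}\,Q$.*

*Proof.* Take a nonanticipative rule with $\|r(\zeta)\|\le\theta$ on $\mathcal U$. By (11), the objective of (13) is at most $\|r(\zeta)-r(\zeta')\|/2\le\theta$. Hence $\beta\le Q$.

Conic duality for (12) gives a point $\zeta^*$ and a matrix $R$ with
$$W=\operatorname{tr}(HR),\qquad\|D_jR\|\le s_j(\zeta^*)\quad\forall j,\qquad J_\tau RP_t=0\quad\forall\tau\le t.\tag{14}$$
Use an orthonormal basis of $\mathbb R^n$ in which every vector lies in the range of some $P_t$. Let $\epsilon$ be a uniformly random sign vector in this basis, and put $\zeta(\epsilon)=\zeta^*+R\epsilon/\sqrt{2\lambda}$. By Hoeffding's inequality, $\zeta(\epsilon)\notin\mathcal U$ with probability at most $pe^{-\lambda}=1/4$.

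Suppose that coordinate $i$ belongs to $P_t$, and let $\epsilon'$ be $\epsilon$ with this coordinate flipped. By (14), $\zeta(\epsilon)$ and $\zeta(\epsilon')$ agree through $t$. With probability at least $1/2$, both lie in $\mathcal U$. In that case (11) shows that their residuals differ in coordinate $i$ by $2|(HR)_{ii}|/\sqrt{2\lambda}$, so
$$r_i(\zeta(\epsilon))^2+r_i(\zeta(\epsilon'))^2\ge(HR)_{ii}^2/\lambda.$$
Since $\epsilon$ and $\epsilon'$ have the same distribution,
$$\mathbb E\big[r_i(\zeta(\epsilon))^2\,\mathbf 1_{\zeta(\epsilon)\in\mathcal U}\big]\ge(HR)_{ii}^2/(4\lambda).$$
Summing over $i$ and applying the Cauchy–Schwarz inequality gives $\theta^2\ge\operatorname{tr}(HR)^2/(4n\lambda)$. Let $\theta$ decrease to $Q$. □

### 3.3. A folding horizon rule

If $W>0$, the numbers $\sigma_j(\zeta)=c_js_j(\zeta)/W$ form a probability vector for every $\zeta\in\mathcal U$. At stage $t$, consider the points of $\mathcal U$ that agree with the observations through $t$. Let $\zeta^{(t)}$ be one of them that maximizes the entropy $-\sum_j\sigma_j\ln\sigma_j$. Ties are broken using only these observations. If $W=0$, any of these points will do.

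For $t=1,\dots,T$, choose $y_t$ such that
$$P_t\big(h+H\zeta^{(t)}+By\big)=0.\tag{15}$$
This is what one gets by solving the remaining deterministic problem for the scenario $\zeta^{(t)}$ and implementing its first decision.

**Theorem 3.** *For model (10) and any fixed $x$, the rule (15) is nonanticipative and its worst-case recourse cost is at most*
$$\bar Q=\|P_0(h+H\zeta^{(0)})\|+2\sqrt{L^3\lambda\,W\beta}.$$
*Moreover, $Q\le\bar Q\le\rho'Q$, where $\rho'=1+3L^{3/2}\lambda^{3/4}n^{1/4}$.*

*Proof.* The rule is nonanticipative by construction. Fix $\zeta\in\mathcal U$. By (15), the residual is
$$P_0(h+H\zeta^{(0)})+\sum_{t\in\mathcal T}P_tH(\zeta-\zeta^{(t)}).$$
We have $\zeta^{(\max\mathcal T)}=\zeta$. Telescoping along the intervals that contain $t$ shows that the sum equals $\sum_{I\ne\mathcal T}\Delta_I$, where
$$\Delta_I=P_IH\big(\zeta^{(\max\hat I)}-\zeta^{(\max I)}\big).$$
The two scenarios in $\Delta_I$ agree through $\max I$. The last constraint of (12) therefore gives
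$$\Delta_I=\sum_j\big(s_j(\zeta^{(\max\hat I)})-s_j(\zeta^{(\max I)})\big)P_Iu_j.$$

If $W=0$, then $u=0$ and all $\Delta_I$ vanish. Let $W>0$. Put $\sigma^t=\sigma(\zeta^{(t)})$ and $\hat u_j=u_j/c_j$, with $\hat u_j=0$ if $c_j=0$. By (13), $|(P_I\hat u_j)^\top\Delta_I|\le2\beta\|P_I\hat u_j\|$. Taking the inner product of the last display with $\Delta_I$ yields
$$\|\Delta_I\|^2\le2W\beta\sum_j\big|\sigma_j^{\max\hat I}-\sigma_j^{\max I}\big|\,\|P_I\hat u_j\|.\tag{16}$$

We next show that $\sigma^t$ moves little at every time scale. Let $E_t\in[0,\ln p]$ be its entropy. For $t\le t'$, the vector $\sigma^{t'}$ lies in the convex set over which $\sigma^t$ maximizes entropy. The Pythagorean inequality of Csiszár (1975) then states that
$$\sum_j\sigma_j^{t'}\ln(\sigma_j^{t'}/\sigma_j^t)\le E_t-E_{t'}.$$
By (1), the left side is at least $\sum_j\big(\sqrt{\sigma_j^{t'}}-\sqrt{\sigma_j^t}\big)^2$. For $\ell=0,\dots,L-2$, define
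$$\delta_{j,I}=\Big|\sqrt{\sigma_j^{\max\hat I}}-\sqrt{\sigma_j^{\max I}}\Big|,\qquad G_{j,\ell}=\Big(\sum_{|I|=2^\ell}\delta_{j,I}^2\Big)^{1/2}.$$
For intervals of one length, the ranges $(\max I,\max\hat I]$ are disjoint. Since $E_t$ is nonincreasing, $\sum_jG_{j,\ell}^2\le\ln p\le\lambda$.

Let $M_j=\max_t\sqrt{\sigma_j^t}$. The same telescoping as before gives $M_j\le\sqrt{\sigma_j(\zeta)}+\sum_\ell G_{j,\ell}$. Hence
$$\|M\|\le1+(L-1)\sqrt\lambda\le L\sqrt\lambda.$$

In (16), the absolute difference is at most $2M_j\delta_{j,I}$. The vectors $\Delta_I$ of one length are orthogonal, and $\sum_{|I|=2^\ell}\|P_I\hat u_j\|^2\le1$. Two applications of the Cauchy–Schwarz inequality give
$$\Big\|\sum_{|I|=2^\ell}\Delta_I\Big\|^2\le4W\beta\sum_jM_jG_{j,\ell}\le4W\beta L\lambda.$$
Summing the norms over the fewer than $L$ lengths shows that the cost is at most $\bar Q$. In particular, $Q\le\bar Q$.

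No rule can change the $P_0$-component of the residual, so $\|P_0(h+H\zeta^{(0)})\|\le Q$. Together with Lemma 2, this gives $\bar Q\le\rho'Q$. □

Under right-hand-side uncertainty, $H$ does not depend on $x$, and neither do $W$, $\beta$ and $\zeta^{(0)}$. Minimizing $f+\bar Q$ over $\mathcal X$ is then one convex program, and its value is at most $\inf_{\mathcal X}(f+\rho'Q)$.

For uncertain coefficients, apply the argument of Proposition 1 to the objective $f(x)+\rho'\theta$ on the convex set $\{(x,\theta)\mid x\in\mathcal X,\ Q(x)\le\theta\le\theta_{\max}\}$. Here $\theta_{\max}$ exceeds $Q$ on $\mathcal X$, and the same regularity assumptions are needed. Accept $(x,\theta)$ if
$$\operatorname{tr}(HR)\le2\sqrt{n\lambda}\,\theta,\qquad\beta\le\theta,\qquad\|P_0(h+H\zeta^{(0)})\|\le\theta.$$
An accepted pair has $\bar Q\le\rho'\theta$. If one inequality fails, freeze the matrix $R$, the direction and the scenarios that occur in it. By the proofs above, the resulting convex inequality in $(x,\theta)$ holds whenever $Q(x)\le\theta$, so it provides a cut.

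## 4. Bounds on the achievable factor

### 4.1. Examples

The first two examples show that linear decision rules can lose a factor of order $\sqrt n$ in both classes. The third shows that the multistage value is not determined by its two-stage relaxation.

**Example 1 (Ellipsoidal uncertainty).** Minimize $x$ subject to $y_i\ge\pm\zeta_i$ and $\sum_iy_i\le x$. This is essentially the temporal network example analyzed by Xu and Burer (2018). Here $\mathrm{OPT}(r)=r\sqrt n$. A linear rule that is feasible on the unit ball has $y_i(0)=(y_i(e_i)+y_i(-e_i))/2\ge1$. It therefore needs $x\ge n=\mathrm{OPT}(\sqrt n)$. □

**Example 2 (Polyhedral uncertainty).** For even $n$, there is a subspace $\mathcal N\subset\mathbb R^n$ of dimension $n/2$ on which $\|z\|\le C\|z\|_1/\sqrt n$, with $C$ an absolute constant (Kashin, 1977). Let $\mathcal U=\{\zeta\ge0\mid\sum_i\zeta_i\le1\}$. Stage 1 reveals the component of $\zeta$ in $\mathcal N^\perp$, stage 2 reveals the rest, and the cost is $\|\zeta-y_1\|$.

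Taking for $y_1$ any point of $\mathcal U$ consistent with the observation costs at most $2C/\sqrt n$. A linear rule $y^0+Y\zeta$ has $Y=0$ on $\mathcal N$, so some unit vector $e_i$ satisfies $\|e_i-Ye_i\|^2\ge1/2$. Its cost at 0 or at $e_i$ is at least $2^{-3/2}$. □

**Example 3 (Nonanticipativity).** Let $T\geq2$, with one parameter per stage and $\|\zeta\|\le1$. Minimize $x$ subject to $\sum_{t=2}^T|\zeta_t-y_{t-1}|\le x$. If all decisions could wait for all of $\zeta$, the value would be 0. The true value is $\sqrt{T-1}$. The rule $y=0$ attains it, and choosing each $\zeta_t=\pm(T-1)^{-1/2}$ with sign opposite to $y_{t-1}$ enforces it. □

### 4.2. Optimality of the exponent

The *planted clique conjecture* concerns two random graphs on $N$ vertices. In the first, each edge is present independently with probability $1/2$. The second is obtained from the first by adding a clique on $\lceil N^{1/2-\delta}\rceil$ random vertices. The conjecture states that, for every $\delta\in(0,1/2)$, no polynomial-time algorithm distinguishes the two with error probabilities tending to zero.

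We also use a restricted isometry bound (Foucart and Rauhut, 2013, Theorem 12.31). Let the rows of $H\in\mathbb R^{n\times N}$ be independent samples of $N$ orthonormal functions bounded by 1. Suppose that $n\ge C\Gamma\ln^4N$, for an absolute constant $C$. Then, with probability tending to 1 as $N$ grows, $\|H\zeta\|^2\le2n\|\zeta\|^2$ for all $\zeta$ with at most $\Gamma$ nonzero entries.

**Theorem 4.** *Assume the planted clique conjecture and let $\varepsilon\in(0,1/4)$. Even for $T=1$, no polynomial-time algorithm does either of the following:*

*(i) compute a number between $Q$ and $n^{1/4-\varepsilon}Q$ for every model (10) with a budget uncertainty set;*

*(ii) find $x\in\mathcal F(1)$ with $f(x)\le\mathrm{OPT}(n^{1/4-\varepsilon})$, whenever one exists, for every model (2) with linear constraints and right-hand-side uncertainty.*

*Proof.* Let $\delta=\varepsilon/2$, and take a graph on $3n$ vertices, split into three parts of size $n$. Let $g_{ri}=1$ if $r$ and $i$ are adjacent, and $g_{ri}=-1$ otherwise. Define $H\in\mathbb R^{n\times n^2}$ by $H_{r,(i,j)}=g_{ri}g_{rj}$, where $r$, $i$ and $j$ range over the three parts respectively. Put $s=\lfloor(3n)^{1/2-\delta}/4\rfloor$, $\Gamma=s^2$, and
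$$Q=\max\Big\{\|H\zeta\|\ \Big|\ 0\le\zeta\le1,\ \sum_l\zeta_l\le\Gamma\Big\}.$$
This is an instance of (10) with $B=0$. The maximum is attained at a binary vector with at most $\Gamma$ ones.

Without a planted clique, the rows of $H$ are independent, and the products $g_{ri}g_{rj}$ are orthonormal functions of the edges at $r$. Since $\Gamma=O(n^{1-2\delta})$, we have $Q\le\sqrt{2n\Gamma}$ with probability tending to 1.

With a planted clique, each part contains at least $s$ clique vertices with probability tending to 1. Then $H$ has an all-ones submatrix with $s$ rows and $\Gamma$ columns, so $Q\ge\Gamma\sqrt s$.

The ratio of the two bounds is $\sqrt{s^3/(2n)}=\Theta(n^{1/4-3\varepsilon/4})$, which exceeds $n^{1/4-\varepsilon}$ for large $n$. An algorithm for (i) would therefore distinguish the two graphs.

For (ii), we dualize. By linear programming duality, $rQ\le x$ holds if and only if for every $w\in\mathbb R^n$ with $\|w\|\le r$ there is a $y\ge0$ such that
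$$y_0+y_l\ge(H^\top w)_l\quad\forall l,\qquad\Gamma y_0+\sum_ly_l\le x.$$
With $f(x)=x$ and uncertain parameter $w$, this is a model (2) with $\mathrm{OPT}(r)=rQ$. An algorithm for (ii) would return a number between $Q$ and $n^{1/4-\varepsilon}Q$, and so would also distinguish the two graphs. □

These instances have size polynomial in $n$. On them, the factors in Theorems 2 and 3 are $n^{1/4}$ times powers of $\ln n$.

## 5. Conclusion and future research

A linear decision rule and its binding scenarios can be combined into a nonlinear, nonanticipative rule that halves the exponent in the worst-case loss. We proved this for ellipsoidal uncertainty with fixed recourse and convex constraints of bounded dimension, and for polytopic uncertainty with unconstrained recourse and Euclidean costs. In both cases the number of stages enters the guarantee only through logarithms, and the exponent $1/4$ is optimal if the planted clique conjecture holds.

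The guarantees are asymptotic. We have not optimized the constants or tested the rules numerically. It would be interesting to know whether the logarithms of $T$ can be removed, and whether semidefinite recourse constraints of growing order also admit an exponent below $1/2$.

## A. Appendix: Proof of Lemma 1

(i) For $\|\zeta\|\le1$, choose $\eta$ such that all $s_j(\zeta,\eta)\ge0$. The right side of the identity in (3) then lies in $\hat{\mathcal K}_i$. Its last coordinate is 1 and $\mathcal K_i$ is closed, so $z_i(x,a\zeta,y^0+aY\zeta)\in\mathcal K_i$.

(ii) We first show that every $x\in\mathcal F(r)$ has a nonanticipative linear rule that is feasible on the ball of radius $r/\alpha$.

Let $y(\cdot)$ be a feasible nonanticipative rule for radius $r$. For $\epsilon\in\{\pm1\}^n$, put
$$g(\epsilon)=\big(r\epsilon/\sqrt n,\ y(r\epsilon/\sqrt n)\big)\in\mathbb R^{\nu},\qquad\nu=n+n_y.$$
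Let $\mathcal C$ be the convex hull of these points. Every pair $(\zeta,y)\in\mathcal C$ satisfies the constraints together with $x$.

Let $g'$ be the centroid of $\mathcal C$ in its affine hull. By the Minkowski–Radon inequality, $g'-(g-g')/\nu\in\mathcal C$ for all $g\in\mathcal C$. Hence every affine function $\phi$ that is nonnegative on $\mathcal C$ satisfies $\phi\le(\nu+1)\phi(g')$ there.

The projection of $\mathcal C$ on $\zeta$ is a cube centered at 0. So there is a $g''\in\mathcal C$ whose $\zeta$-part is the negative of that of $g'$. With $\epsilon$ uniformly distributed, define
$$g^0=\tfrac12\mathbb Eg(\epsilon)+\tfrac14(g'+g''),\qquad S=\mathbb E\big[g(\epsilon)\epsilon^\top\big],\qquad\tau=\sqrt{2\ln(\nu+1)}.$$
Note that $\tau^2\ge2$.

Let $\|\xi\|\le1$. Integrating Hoeffding's bound gives $\mathbb E\max\{-\xi^\top\epsilon-\tau,0\}\le e^{-\tau^2/2}/\tau$. For every affine $\phi$ that is nonnegative on $\mathcal C$, it follows that
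$$-\mathbb E\big[\phi(g(\epsilon))\,\xi^\top\epsilon\big]\le\tau\,\mathbb E\phi(g(\epsilon))+\frac{\phi(g')}{\tau}\le2\tau\,\phi(g^0).$$
Since $\mathbb E\epsilon=0$, this says that $\phi\big(g^0+S\xi/(2\tau)\big)\ge0$. As $\phi$ was arbitrary, $g^0+S\xi/(2\tau)\in\mathcal C$.

The $\zeta$-part of this point is $r\xi/(2\tau\sqrt n)=r\xi/\alpha$. Its $y$-part therefore defines a linear rule that is feasible on the ball of radius $r/\alpha$. The block $y_t(r\epsilon/\sqrt n)$ is independent of the signs of later stages, so the corresponding blocks of $S$ vanish. Hence the rule is nonanticipative.

Now take $r=2k\alpha a$, so that the linear rule is feasible for radius $2ka$. Write the $i$-th constraint under this rule as $z_i^0+Z_i\zeta\in\mathcal K_i$. Let $v_1,\dots,v_k$ be an orthonormal basis of the row space of $Z_i$, padded with zero vectors. For all $\zeta$,
$$(z_i^0+aZ_i\zeta,\,1)=\sum_{l=1}^k\sum_{\pm}\frac{1\pm v_l^\top\zeta/2}{2k}\,\big(z_i^0\pm2ka\,Z_iv_l,\,1\big).$$
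The vectors on the right lie in $\hat{\mathcal K}_i$. Their coefficients are affine functions that are nonnegative for $\|\zeta\|\le2$, and hence on the polyhedron of §2.2. By Farkas' lemma, each coefficient is a nonnegative combination of the $s_j$. Collecting terms gives vectors $w_{ij}\in\hat{\mathcal K}_i$ that satisfy (3). □
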